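# How Many Random Bases Make the State-relevance Distribution Irrelevant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate linear program (ALP) fits the value function of a Markov decision process in a norm weighted by a user-chosen state-relevance distribution. Pakiman, Nadarajah, Soheili, and Lin build ALPs from $N$ random Fourier bases, bound the weighted error by $O(N^{-1/2})$, and add guiding constraints as protection against a poor distribution. We ask whether sampling more bases eventually makes the distribution immaterial, and how many bases this takes. Under their regularity assumption on the value function and a local noise condition, the answer in dimension $d$ is $\exp(\Theta(d))$. Above this threshold, the unguided, policy-guided, and self-guided programs all have error at most of order $N^{-cN^{1/d}}$ at every state. This holds for every state-relevance distribution, including a point mass, and the rate is optimal up to the constant $c$. Below the threshold, every distribution has an instance on which the unguided and self-guided policies lose a constant amount, although another distribution gives an optimal policy with polynomially many bases. We also prove a uniform guarantee for a finite linear program with bounded weights and sampled constraints.

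## 1. Introduction

Markov decision processes (MDPs) with continuous states are usually solved through a value function approximation (VFA). Approximate linear programming computes one by maximizing a weighted average of a linear combination of basis functions, subject to the Bellman inequalities (de Farias and Van Roy 2003). The weights form the state-relevance distribution $\nu$. The resulting VFA is accurate on average under $\nu$, whereas its greedy policy needs accuracy at the states that this policy visits. Those states are unknown when $\nu$ is chosen.

Pakiman et al. (2025, henceforth PNSL) sample the basis functions at random and call the resulting model the feature-based ALP (FALP). They bound its $\nu$-weighted error by $O(N^{-1/2})$ when the value function lies in a class $\mathcal R$ of mixtures of the bases. They then study two remedies for a misspecified $\nu$. Policy-guided FALP updates $\nu$ by simulation, and self-guided FALP requires each VFA to dominate its predecessor. In their inventory experiments with Fourier bases, guiding is unnecessary in three dimensions and valuable in five and ten.

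Because random bases are cheap, a third remedy suggests itself: keep $\nu$ and sample more bases. It is not evident that this works. If some region carries no weight and is never reached from the support of $\nu$, the objective gives no reward for accuracy there. Additional bases could simply allow the VFA to be more wrong in that region.

We show that the remedy works for Fourier bases. Once $N^{1/d}$ exceeds a constant that does not depend on the dimension $d$, every solution of the three models is close to the value function at all states. No coverage condition is placed on $\nu$, and the MDP need not be irreducible. We ask only that the optimally controlled process spread some probability over some small cube.

We also show that exponentially many bases are necessary. For $N\le e^{\xi d}$, with $\xi>0$ a constant, FALP and self-guided FALP can miss a feature of the value function that polynomially many bases already represent well. The dependence on $\nu$ therefore ends at $N=\exp(\Theta(d))$.

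### 1.1. Novelty and Contributions

Earlier work treats $\nu$ as a quantity to be tuned. De Farias and Weber (2008) seek distributions consistent with the induced policy, and Li et al. (2026) give a convergent dual-based update for smoothed policies. Beuchat et al. (2016) combine VFAs computed under several distributions. For random bases, the guarantee in current use is the weighted $N^{-1/2}$ bound of PNSL (see also Soheili et al. 2026). Theorem 2 of PNSL, on self-guiding, concerns a nearly feasible VFA and not the computed iterate.

Our Theorem 1 applies to the computed solutions of all three models. Under the added noise condition, it replaces the weighted norm by the $\infty$-norm, makes the rate faster than any power of $N$, and bounds the policy loss from every initial state. Theorem 2 shows that its threshold has the right order. To our knowledge, this threshold has not been studied before.

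Our main tool is an extrapolation inequality of Turán–Nazarov type. For arbitrary frequencies, such inequalities have an exponent of order $N$ (Nazarov 1993, Brudnyi and Yomdin 2013), which is too large for our purpose when $d\ge2$. For a product grid of frequencies, the exponent is of order $dN^{1/d}$ (Fontes-Merz 2006). We obtain this smaller exponent for random frequencies, with constants independent of $d$. The proof starts from Turán's device of isolating one frequency by finite differences.

Several other ingredients are known in some form. Trading approximation error against polynomial growth is standard in analytic continuation (Demanet and Townsend 2019). Kalavasis et al. (2024) use polynomial anti-concentration in place of density ratios in transfer learning. Ming and Yu (2025, 2026) prove spectral approximation rates for random Fourier bases. Our Proposition 2 is a result of their type, which we prove because we need absolute constants. It combines the duality between random bases and quadrature (Bach 2017) with a sampling inequality in the style of Rieger and Zwicknagl (2010).

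### 1.2. Organization of Paper

We describe the models in §2. We prove that $\nu$ is immaterial above the threshold in §3 and that it matters below the threshold in §4. In §5, we treat general transition densities and sampled constraints and examine our assumptions. Conclusions follow in §6, and proofs are in the electronic companion.

## 2. Approximate Linear Programs with Random Fourier Bases

We recall the models of PNSL in §2.1 and isolate a property shared by their solutions in §2.2.

### 2.1. Background

The MDP has state space $\mathcal S=[-1,1]^d$, action sets $\mathcal A_s$, a bounded measurable cost $c$, and a discount factor $\gamma\in(0,1)$. Its Bellman operator is
$$TV(s)=\inf_{a\in\mathcal A_s}\{c(s,a)+\gamma\,\mathbb E[V(s')\mid s,a]\}.$$
We assume that the value function $V^*=TV^*$ is continuous and that a stationary policy attains this infimum at $V^*$. Its transition kernel is $P_*$. A policy $\pi$ is *greedy* for $V$ if it attains the infimum in $TV$, and $\mathrm{PC}(s,\pi)$ is its discounted cost from $s$.

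We write $\mu(f)$ for $\int f\,d\mu$ and $\|\cdot\|_\infty$ for the supremum norm on $\mathcal S$. The uniform distributions on $\mathcal S$ and on a subset $Q$ are $u$ and $u_Q$. An *$r$-cube* is an axis-parallel cube in $\mathcal S$ with side $2r$.

The Fourier bases are $\varphi(s;\theta)=\cos(b+\omega\cdot s)$ with $\theta=(b,\omega)$. Under the sampling distribution $\rho$, the phase $b$ is uniform on $[-\pi,\pi]$ and, independently, $\omega\sim\mathcal N(0,\varrho^2I_d)$. Given independent samples $\theta^1,\theta^2,\dots$, let $\mathcal W_N$ be the space of functions
$$h=\beta_0+\sum_{j=1}^N\beta_j\varphi(\cdot\,;\theta^j).$$
We set $|\beta|_1=\sum_{j\ge1}|\beta_j|$, which excludes the intercept, and
$$\ell=N^{1/d}.$$
The class $\mathcal R$ consists of the functions $V=\beta_0+\int f(\theta)\varphi(\cdot\,;\theta)\,\rho(d\theta)$ with $f\in L^2(\rho)$. We let $\|V\|_{\mathcal R}$ be the infimum of $\|f\|_{L^2(\rho)}$ over such representations. PNSL assume throughout their main analysis that $V^*\in\mathcal R$.

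Call $V\in\mathcal W_N$ *feasible* if $V\le TV$ on $\mathcal S$. The program $\mathrm{FALP}_N[\nu]$ is
$$\max\{\nu(V):V\in\mathcal W_N\text{ is feasible}\}.\tag{1}$$
Policy-guided FALP solves (1) repeatedly with updated distributions. Self-guided FALP with batch size $B$ solves (1) for $N=B,2B,\dots$ and, after the first batch, adds the constraints $V\ge V_{N-B}$, where $V_{N-B}$ is the preceding solution.

Our one additional assumption concerns the noise.

**Assumption 1.** There are $r,\kappa\in(0,1]$ such that, for each $s\in\mathcal S$, some $t\ge1$ and some $r$-cube $Q$ satisfy $\gamma^tP_*^t(\cdot\mid s)\ge\kappa\,u_Q$.

The cube may depend on $s$. The assumption therefore allows many closed classes of states, as well as regions that no other state leads to.

### 2.2. Undominated Approximations

**Definition 1.** A feasible $V\in\mathcal W_N$ is *undominated* if no feasible $U\in\mathcal W_N$ satisfies $U(s)>V(s)$ for all $s\in\mathcal S$.

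**Lemma 1.** *The following hold.*

*(i) If $V$ is feasible, then $\Delta=V^*-V$ satisfies $\Delta\ge\gamma P_*\Delta$ and $\Delta\ge0$. Every greedy policy $\pi$ for $V$ satisfies $\mathrm{PC}(s,\pi)-V^*(s)\le\|\Delta\|_\infty/(1-\gamma)$ for all $s$.*

*(ii) Any $h\in\mathcal W_N$ can be shifted by a constant to give a feasible $U$ with $\|V^*-U\|_\infty\le2\|V^*-h\|_\infty/(1-\gamma)$.*

*(iii) Every optimal solution of (1), and every policy-guided or self-guided iterate, is undominated. Under Assumption 1, these solutions exist.*

Parts (i) and (ii) are standard (de Farias and Van Roy 2003). Part (iii) lets us analyze the three models together without referring to $\nu$.

## 3. Above the Threshold

We state the main guarantee in §3.1 and the two properties of $\mathcal W_N$ behind it in §3.2.

### 3.1. A Uniform Error Bound

**Theorem 1.** *There are absolute constants $c_0,C_0,C_1>0$ with the following property. Suppose that*
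$$N\ge\big(2\max\{\varrho,1/\varrho\}/r\big)^{C_0d}.\tag{2}$$
*With probability at least $1-4N^{-2}$, the following hold simultaneously for all MDPs satisfying Assumption 1 with this $r$ and all undominated $V\in\mathcal W_N$.*

*(i) We have*
$$\|V^*-V\|_\infty\le\frac{6\,(2/r)^{C_1d\ell}}{\kappa(1-\gamma)}\min_{h\in\mathcal W_N}\|V^*-h\|_\infty .$$

*(ii) If $V^*\in\mathcal R$, then*
$$\|V^*-V\|_\infty\le\frac{\|V^*\|_{\mathcal R}}{\kappa(1-\gamma)}\,N^{-c_0N^{1/d}}.$$
*From every initial state, every greedy policy for $V$ loses at most $(1-\gamma)^{-1}$ times this amount.*

*Without Assumption 1, the same bounds hold for the optimal solutions of (1) whenever $\nu\ge\kappa u_Q$ for some $r$-cube $Q$.*

The event in Theorem 1 depends only on the sampled bases. Hence $\nu$ may be a point mass, may be updated by any rule, or may be chosen adversarially after the bases are drawn. By the Borel–Cantelli lemma, part (ii) also gives almost sure uniform convergence of self-guided FALP for every batch size and initial distribution. The last sentence of the theorem covers deterministic dynamics.

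### 3.2. Extrapolation and Approximation

An undominated VFA is accurate at one state at least, and the Bellman inequalities carry this accuracy to a cube. The next result carries it from the cube to all of $\mathcal S$. It places no bound on the weights, since FALP has none.

**Proposition 1.** *Under (2), with probability at least $1-3N^{-2}$, every $h\in\mathcal W_N$ and every $r$-cube $Q$ satisfy*
$$\|h\|_\infty\le(2/r)^{C_1d\ell}\,u_Q(|h|).$$

**Proposition 2.** *Let $\ell$ exceed a sufficiently large absolute constant, and let $k$ be an integer with $1\le k\le10^{-5}\ell$. With probability at least $1-N^{-2}$, every $V\in\mathcal R$ admits $h\in\mathcal W_N$, with weights $\beta$, such that*
$$\|V-h\|_\infty\le\|V\|_{\mathcal R}\big(900\varrho/\sqrt k\big)^{dk},\qquad|\beta|_1\le\|V\|_{\mathcal R}\big(320\sqrt k\big)^{dk}.$$

For fixed $r$ and $\varrho$, extrapolation magnifies errors by $\exp(O(d\ell))$, while the best approximation error is $\exp(-\Omega(d\ell\log\ell))$. The extra logarithm prevails once $\ell$ exceeds a constant, and this gives the threshold (2).

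A standard width argument shows that no choice of bases or of $\nu$ can improve the rate, apart from the constant $c_0$.

**Proposition 3.** *Under (2), for every space $\mathcal W$ of continuous functions of dimension at most $N+1$, there is an MDP satisfying Assumption 1 with $\|V^*\|_{\mathcal R}\le1$ and*
$$\min_{h\in\mathcal W}\|V^*-h\|_\infty\ge N^{-C_2N^{1/d}},$$
*where $C_2$ is an absolute constant.*

## 4. Below the Threshold

The approximation error of $\mathcal W_N$ can be small long before (2) holds. In that range, the choice of $\nu$ can decide whether the policy is optimal or poor, and guiding constraints need not help.

**Theorem 2.** *Fix $\varrho>0$ and $\gamma\in(0,1)$. There is $\xi>0$, depending only on $\varrho$, such that the following holds for all sufficiently large $d$. For every distribution $\nu$, there are a state $z$ and a two-action MDP with $\|V^*\|_{\mathcal R}\le\sqrt2$ that satisfies Assumption 1 with $r=1$ and $\kappa=\gamma$, and that has two further properties.*

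*(i) With probability at least $1-e^{-\xi d}$, the following holds for all $N\le e^{\xi d}$. If $V\in\mathcal W_N$ solves $\mathrm{FALP}_N[\nu]$ or is a self-guided iterate for $\nu$ with any batch size, and $\pi$ is greedy for $V$, then*
$$V^*(z)-V(z)\ge\frac78,\qquad\mathrm{PC}(z,\pi)-V^*(z)=\frac{\gamma}{2(1-\gamma)}.$$

*(ii) With probability $1-O(1/d)$, for all $N\ge d^4$, every greedy policy obtained from $\mathrm{FALP}_N[\delta_z]$ is optimal. Here $\delta_z$ is the point mass at $z$.*

The value function of this instance is a Gaussian bump at $z$ with exponentially small mass under $\nu$. The sampled bases are nearly orthogonal, so representing the bump would add more weighted error elsewhere than it removes. The program therefore omits it.

To combine the two theorems, fix $\varrho$, $r$, and $\gamma$. Consider the MDPs with $\|V^*\|_{\mathcal R}\le\sqrt2$ that satisfy Assumption 1 with $\kappa=\gamma r^d$. Let $N^*(d)$ be the smallest integer such that, for each $N\ge N^*(d)$, with probability at least $1/2$, every solution of (1) for every such MDP and every $\nu$ has $\|V^*-V\|_\infty\le1/2$.

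**Corollary 1.** $N^*(d)=\exp(\Theta(d))$.

## 5. Extensions

Assumption 1 can be replaced by an upper bound on the transition densities, at the price of a larger threshold.

**Corollary 2.** *Suppose each $P_*(\cdot\mid s)$ has a density at most $M$ with respect to $u$. Then parts (i) and (ii) of Theorem 1 hold without Assumption 1, with $r=1/(2dM)$ and $\kappa=\gamma/(4M)$.*

Theorem 1 concerns exact solutions of a semi-infinite program, and the factor in Proposition 1 would also magnify solver errors. Bounding the weights controls this effect. Draw states $s^1,\dots,s^K$ from $u$, independently of each other and of the bases, and consider
$$\max\big\{\nu(V):V\in\mathcal W_N,\ |\beta|_1\le AN,\ V(s^n)\le TV(s^n)\text{ for }n=1,\dots,K\big\}.\tag{3}$$
This is a finite linear program when the action sets are finite.

**Theorem 3.** *For each $\eta\in(0,1)$, there is $\ell_1$, depending only on $\varrho$, $r$, and $\eta$, with the following property. Let Assumption 1 hold and $\|V^*\|_{\mathcal R}\le A$. Suppose that $\nu$ and all $P_*(\cdot\mid s)$ have densities at most $M$ with respect to $u$, and set $H=M/(\kappa(1-\gamma))$. Let $N\ge\ell_1^d$ and $K\ge N^{1+\eta}H\log(2H)$. With probability at least $1-3N^{-2}$, every $V$ that satisfies the constraints of (3) and is within $A/N$ of its optimal value obeys*
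$$\|V^*-V\|_\infty\le\frac{A\,N^{-1+\eta}}{\kappa(1-\gamma)}.$$

The density of $\nu$ is bounded only from above, so it may vanish on most of $\mathcal S$. The constraints are sampled without knowledge of an optimal policy.

Two examples show that neither hypothesis of Theorem 1(ii) can simply be dropped.

*Noise.* Let all states be absorbing and $c\equiv0$, so that $V^*=0$ and feasibility means $V\le0$. For any nonconstant $h\in\mathcal W_N$, the function $t(h-\max h)$ is undominated for every $t>0$. Its error is unbounded in $t$.

*Regularity.* Functions in $\mathcal R$ are entire, and infinite differentiability is not enough. Let $g\ge0$ be smooth and nonzero, and let it vanish on an $r$-cube $Q$. Take one action, with cost $g$ and next state drawn from $u_Q$. Then Assumption 1 holds and $V^*=g$, but $V=0$ solves $\mathrm{FALP}_N[u_Q]$ for every $N$.

## 6. Conclusions

With random Fourier bases, local noise, and a value function in $\mathcal R$, the influence of the state-relevance distribution ends after $\exp(\Theta(d))$ bases. Beyond that point, guided and unguided programs return essentially the same VFA. Before it, self-guiding offers no worst-case protection. This agrees qualitatively with the dimension effect that PNSL observe, but our constants are far too large to account for their experiments. The assumption $V^*\in\mathcal R$ also excludes value functions with kinks.

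Two questions remain open. The first is whether $N^*(d)^{1/d}$ converges, and to what limit. The second is which distributions give uniform convergence when the value function is only piecewise smooth.

## References

Bach F (2017) On the equivalence between kernel quadrature rules and random feature expansions. *J. Machine Learn. Res.* 18(21):1–38.

Beuchat P, Georghiou A, Lygeros J (2016) Alleviating tuning sensitivity in approximate dynamic programming. *Proc. Eur. Control Conf.*

Blumer A, Ehrenfeucht A, Haussler D, Warmuth MK (1989) Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36(4):929–965.

Brudnyi A, Yomdin Y (2013) Norming sets and related Remez-type inequalities. arXiv:1312.6050.

Brudnyi YuA, Ganzburg MI (1973) On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.* 7:345–356.

de Farias DP, Van Roy B (2003) The linear programming approach to approximate dynamic programming. *Oper. Res.* 51(6):850–865.

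de Farias DP, Weber T (2008) Choosing the cost vector of the linear programming approach to approximate dynamic programming. *Proc. IEEE Conf. Decision Control.*

Demanet L, Townsend A (2019) Stable extrapolation of analytic functions. *Found. Comput. Math.* 19:297–331.

Fontes-Merz N (2006) A multidimensional version of Turán's lemma. *J. Approx. Theory* 140:27–30.

Kalavasis A, Zadik I, Zampetakis M (2024) Transfer learning beyond bounded density ratios. arXiv:2403.11963.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Li S, Cire AA, Diamant A, Sarhangian V (2026) Dual-based weight selection for approximate linear programming. arXiv:2608.24629.

Ming P, Yu H (2025) Spectral convergence of random feature method in one dimension. arXiv:2507.07371.

Ming P, Yu H (2026) Spectral convergence of random feature method in multiple dimensions. arXiv:2609.03401.

Nazarov FL (1993) Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5(4):3–66.

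Pakiman P, Nadarajah S, Soheili N, Lin Q (2025) Self-guided approximate linear programs: Randomized multi-shot approximation of discounted cost Markov decision processes. *Management Sci.* 71(4):3384–3404. Our descriptions follow the October 2021 version of arXiv:2001.02798.

Rahimi A, Recht B (2008) Uniform approximation of functions with random bases. *Proc. Allerton Conf.*

Remez EJ (1936) Sur une propriété des polynômes de Tchebycheff. *Comm. Inst. Sci. Kharkov* 13:93–95.

Soheili N, Nadarajah S, Yang B (2026) Weakly time-coupled approximation of Markov decision processes. arXiv:2603.12636.

---

# Electronic Companion

We collect tools in §EC.1 and then give the proofs in the order of the main text. Under (2), taking $C_0$ large makes $\ell$ exceed any prescribed product of an absolute constant and fixed powers of $\varrho$, $1/\varrho$, and $1/r$. We use this without further comment. The symbol $|\omega|$ denotes the Euclidean norm.

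## EC.1. Preliminaries

We use two published results throughout.

**Remez inequality** (Remez 1936 for $d=1$; Brudnyi and Ganzburg 1973). Let $p$ be a real polynomial of total degree at most $m$, let $\mathcal K\subset\mathbb R^d$ be a convex body, and let $E\subset\mathcal K$ have positive volume. Then
$$\max_{\mathcal K}|p|\le\big(4d\operatorname{vol}\mathcal K/\operatorname{vol}E\big)^m\sup_E|p|.$$
Except in Corollary 2, we apply it only on line segments.

**$\varepsilon$-net theorem** (Blumer et al. 1989). Consider a suitably measurable class of sets of VC dimension at most $v$. An independent sample of size at least
$$\max\Big\{\frac4\varepsilon\log_2\frac2\delta,\ \frac{8v}\varepsilon\log_2\frac{13}\varepsilon\Big\}$$
meets every set of the class whose probability exceeds $\varepsilon$, with probability at least $1-\delta$. The theorem applies to the sets $\{f>0\}$, and to the sets $\{f\ge0\}$, when $f$ ranges over a $v$-dimensional space of measurable functions.

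We also use two elementary estimates. The Taylor polynomial of degree $m-1$ of $y\mapsto\cos(b+y)$ has error at most $|y|^m/m!\le(e|y|/m)^m$. Next, put $x(\omega)=|\omega|/(\varrho\sqrt d)$ and $m=dk$, with $k\ge1$ an integer. Then
$$|\omega\cdot s|\le\varrho d\,x(\omega)\ \text{ on }\mathcal S,\qquad\mathbb E\,x(\omega)^{2m}=\prod_{n=0}^{m-1}\Big(1+\frac{2n}d\Big)\le(3k)^m.\tag{EC.1}$$

**Lemma EC.1.** *Let $p$ be a real polynomial of total degree at most $m$, where $m\ge d$.*

*(a) On any convex body $\mathcal K\subset\mathbb R^d$, we have $|p|\ge8^{-m}\max_{\mathcal K}|p|$ on a subset of relative volume at least $2^{-d}$.*

*(b) For every bounded measurable $g$ and every $r$-cube $Q$,*
$$\|g\|_\infty\le(64/r)^m\big(u_Q(|g|)+2\|g-p\|_\infty\big).$$

*Proof.* (a) Let $y$ maximize $|p|$ on $\mathcal K$. Parametrize each maximal segment of $\mathcal K$ issuing from $y$ by $t\in[0,1]$. By the Remez inequality, the set of $t$ with $|p|<8^{-m}|p(y)|$ has length at most $1/2$. In polar coordinates about $y$, the normalized radial weight is $d\,t^{d-1}$. Every subset of $[0,1]$ of length at least $1/2$ has weight at least $2^{-d}$. Integrating over directions gives the claim.

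(b) We can write $Q=y+r(\mathcal S-y)$ with $y\in\mathcal S$. The first fraction $r$ of the segment from $y$ to any $s\in\mathcal S$ lies in $Q$, so $\|p\|_\infty\le(4/r)^m\max_Q|p|$. By (a) and $m\ge d$, we have $\max_Q|p|\le16^mu_Q(|p|)$. Thus $\|p\|_\infty\le(64/r)^mu_Q(|p|)$, and the triangle inequality completes the proof. ∎

For a polynomial $p$, let $[p]$ be the largest modulus of its coefficients. The exponent in the next lemma involves the degree in each variable, and not the total degree. This is what keeps our constants independent of $d$.

**Lemma EC.2.** *Let $X_1,\dots,X_d$ be independent complex random variables, and let $D\ge1$ satisfy*
$$\mathbb E\Big(\frac{1+|\zeta|}{|X_n-\zeta|}\Big)^{1/2}\le D\quad\text{for all }n\text{ and all }\zeta\in\mathbb C.$$
*If $p\ne0$ has degree at most $k$ in each variable, then*
$$\mathbb E|p(X)|^{-1/(2k)}\le D^d\,[p]^{-1/(2k)}.$$

*Proof.* For $d=1$, write $p(y)=a\prod_n(y-\zeta_n)$. Since $[p]\le|a|\prod_n(1+|\zeta_n|)$,
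$$|p(y)|\ge[p]\prod_n\frac{|y-\zeta_n|}{1+|\zeta_n|}.$$
There are at most $k$ factors, so Hölder's inequality gives the claim.

For $d>1$, write $p=\sum_np_n(y_1,\dots,y_{d-1})y_d^n$ and choose $n$ with $[p_n]=[p]$. Given $X_1,\dots,X_{d-1}$, the case $d=1$ bounds the conditional expectation by $D|p_n(X_1,\dots,X_{d-1})|^{-1/(2k)}$. The result follows by induction. ∎

## EC.2. Proofs of Statements in §2

**Proof of Lemma 1.** (i) Subtracting the Bellman inequality of the optimal action from the optimality equation gives $\Delta\ge\gamma P_*\Delta$. Iterating gives $\Delta\ge0$, since $\Delta$ is bounded. If $\pi$ is greedy with kernel $P_\pi$, then
$$\mathrm{PC}(\cdot,\pi)-V=\sum_{t\ge0}\gamma^tP_\pi^t(TV-V).$$
The policy bound follows from $V\le TV\le V^*$.

(ii) Let $\epsilon=\|V^*-h\|_\infty$. The function $h$ violates each Bellman inequality by at most $(1+\gamma)\epsilon$. Hence $U=h-(1+\gamma)\epsilon/(1-\gamma)$ has the stated properties.

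(iii) A feasible $U>V$ has a larger objective value than $V$ and satisfies every guiding constraint that $V$ satisfies. Optimal solutions are therefore undominated.

For existence, note that (1) is feasible by (ii). For a feasible $V$, part (i) and Assumption 1 give an $r$-cube with $\kappa u_Q(\Delta)\le\min\Delta\le\nu(\Delta)$. By analyticity and compactness, $u_Q(|h|)$ is bounded away from zero over all $r$-cubes and all $h\in\mathcal W_N$ with $\|h\|_\infty=1$. The superlevel sets of (1) are thus compact. Guiding constraints are closed and are satisfied by the preceding iterate. ∎

## EC.3. Proofs of Statements in §3

**Lemma EC.3.** *Under (2), the following hold.*

*(a) With probability at least $1-N^{-2}$, we have $|\omega^j\cdot s|\le4\varrho d\sqrt{\log\ell}$ for all $j\le N$ and $s\in\mathcal S$.*

*(b) With probability at least $1-2N^{-2}$, the weights of every $h\in\mathcal W_N$ satisfy $|\beta|_1\le N^{64\ell}\|h\|_\infty$.*

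*Proof.* (a) We have $\mathbb E\exp(|\omega|^2/(4\varrho^2))=2^{d/2}\le N$. Hence $|\omega|^2>16\varrho^2\log N$ has probability at most $N^{-3}$. Apply a union bound, together with $|s|\le\sqrt d$ and $\log N=d\log\ell$.

(b) Let $k=\lceil2\ell\rceil$, so that $k+1\le3\ell$. For $\lambda\in\mathbb R^d$, define
$$X(\lambda)=(e^{\mathrm i\lambda_1/k},\dots,e^{\mathrm i\lambda_d/k}).$$

*Step (i): anti-concentration.* The angle $Y=\omega_1/k$ is normal with standard deviation $\varrho/k\le1$. Modulo $2\pi$, its density is at most $k/(\varrho\sqrt{2\pi})+1/(2\pi)\le k/\varrho$. For $\zeta=|\zeta|e^{\mathrm i\phi}$,
$$|e^{\mathrm iY}-\zeta|^2=(1-|\zeta|)^2+4|\zeta|\sin^2\tfrac{Y-\phi}2\ \ge\ (1+|\zeta|)^2\sin^2\tfrac{Y-\phi}2 .$$
Also, $\int_{-\pi}^{\pi}|\sin(y/2)|^{-1/2}dy\le4\pi$. Lemma EC.2 therefore applies to $X(\omega)$ with $D=4\pi k/\varrho\le\ell^2$, so that $D^d\le N^2$. Let $p$ be fixed, with $[p]=1$ and degree at most $k$ in each variable. Markov's inequality gives
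$$\Pr\big(|p(X(\omega))|<N^{-10k}\big)\le N^{-3}.\tag{EC.2}$$

*Step (ii): isolating a frequency.* Fix $j$. Since $(k+1)^d>2N$, some such polynomial $p_j$ vanishes at the $2N-1$ points $X(0)$ and $X(\pm\omega^n)$, $n\ne j$. We choose it as a measurable function of these points, so it is independent of $\omega^j$. Set
$$q_j(y)=p_j(y)\big(y_1-\overline{X_1(\omega^j)}\big).$$
This polynomial also vanishes at $X(-\omega^j)$. At $X(\omega^j)$, its last factor has modulus $|X_1(\omega^j)^2-1|$. Apply (EC.2) to $p_j$ and to $y_1^2-1$, and take a union bound over $j$. With probability at least $1-2N^{-2}$,
$$|q_j(X(\omega^j))|\ge N^{-20k}\quad\text{for all }j\le N.$$

*Step (iii): recovering the weights.* Write $h(s)=\sum_\lambda a_\lambda e^{\mathrm i\lambda\cdot s}$, where $\lambda$ ranges over $0,\pm\omega^1,\dots,\pm\omega^N$ and $|a_{\omega^j}|=|\beta_j|/2$. Write $q_j(y)=\sum_\alpha q_{j,\alpha}y^\alpha$, and let $\mathbf 1=(1,\dots,1)$. The points $\alpha/k-\mathbf 1$ lie in $\mathcal S$, and
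$$\sum_\alpha q_{j,\alpha}\,h(\alpha/k-\mathbf 1)=\sum_\lambda a_\lambda e^{-\mathrm i\lambda\cdot\mathbf 1}q_j(X(\lambda))=a_{\omega^j}e^{-\mathrm i\omega^j\cdot\mathbf 1}q_j(X(\omega^j)).$$
Because $\sum_\alpha|q_{j,\alpha}|\le2(k+1)^d\le2N^2$, we obtain $|\beta_j|\le4N^{20k+2}\|h\|_\infty$. Summing over $j$ proves the claim. ∎

**Proof of Proposition 1.** Work on the events of Lemma EC.3. Let $m=\lceil256d\ell\rceil$, and let $p$ be the Taylor polynomial of $h$ at $0$ of degree $m-1$. Since $N^{64\ell}\le\ell^{m/4}$,
$$\|h-p\|_\infty\le|\beta|_1\Big(\frac{4e\varrho d\sqrt{\log\ell}}m\Big)^m\le N^{64\ell}\,\ell^{-m/2}\|h\|_\infty\le\ell^{-m/4}\|h\|_\infty .$$
As $\ell^{1/4}\ge256/r$, Lemma EC.1(b) gives
$$\|h\|_\infty\le(64/r)^mu_Q(|h|)+\tfrac12\|h\|_\infty .$$
Finally, $2(64/r)^m\le(2/r)^{7m}$, so the claim holds with $C_1=1800$. ∎

**Proof of Proposition 2.** Let $m=dk$ and $\mathcal B=\{\omega:x(\omega)\le1\}$. Let $\mathcal Q$ be the real space of functions $q(b,\omega)=\operatorname{Re}(e^{\mathrm ib}p(\omega))$, where $p$ is a complex polynomial of total degree at most $m$. Its dimension is at most $2\binom{m+d}d\le2(6k)^d$. Put
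$$\|q\|=\max_{b,\ \omega\in\mathcal B}|q(b,\omega)|=\max_{\mathcal B}|p|.$$

*Step (i): the samples control $\mathcal Q$.* Apply Lemma EC.1(a) to $q(b_0,\cdot)$, where $b_0$ attains the maximum. It shows that $|p|\ge8^{-m}\|q\|$ on a subset of $\mathcal B$ of relative volume at least $2^{-d}$. For each $\omega$, we have $q(b,\omega)\ge|p(\omega)|/2$ for at least one third of the phases.

The ball $\mathcal B$ contains $[-\varrho,\varrho]^d$, and the density of $\omega$ on $\mathcal B$ is at least $(2\pi e\varrho^2)^{-d/2}$. Hence
$$\rho\big(\omega\in\mathcal B,\ q\ge8^{-m}\|q\|/2\big)\ge\tfrac13(2\pi e)^{-d/2}>13^{-d}.$$
The sets $\{\omega\in\mathcal B,\ q\ge t\}$, with $q\in\mathcal Q$ and $t\in\mathbb R$, have VC dimension at most $v=3(6k)^d$.

Use the $\varepsilon$-net theorem with $\varepsilon=13^{-d}$ and $\delta=N^{-2}$. Its second sample requirement is at most $(14000k)^d\le N$, and its first is at most $N$ for large $\ell$. Thus, with probability at least $1-N^{-2}$,
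$$\|q\|\le2\cdot8^m\max\{|q(\theta^j)|:j\le N,\ \omega^j\in\mathcal B\}\quad\text{for all }q\in\mathcal Q.\tag{EC.3}$$

*Step (ii): duality.* Let $t=(e\varrho/k)^m$. By the minimax theorem,
$$\min_\beta\{\|V-h\|_\infty+t|\beta|_1\}=\max_\mu\mu(V).\tag{EC.4}$$
The maximum is over signed measures $\mu$ on $\mathcal S$ with total variation at most one, $\mu(1)=0$, and $|\mu(\varphi(\cdot\,;\theta^j))|\le t$ for all $j$.

Fix such a $\mu$ and let $F(\theta)=\mu(\varphi(\cdot\,;\theta))$. Let $q\in\mathcal Q$ be the Taylor polynomial of $F$ in $\omega$ of degree $m-1$. By (EC.1), $|F-q|\le t\,x(\omega)^m$. Hence $|q(\theta^j)|\le2t$ whenever $\omega^j\in\mathcal B$, and (EC.3) gives $\|q\|\le4\cdot8^mt$.

For $x(\omega)\ge1$, the Remez inequality on the segment $[-\omega,\omega]$ gives $|q(b,\omega)|\le(4x(\omega))^m\|q\|$. Therefore, for all $\theta$,
$$|F(\theta)|\le5\cdot32^m\,t\max\{1,x(\omega)\}^m.$$
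By (EC.1), $\mathbb E\max\{1,x(\omega)\}^{2m}\le(4k)^m$, so $\|F\|_{L^2(\rho)}\le t(320\sqrt k)^m$.

If $f$ represents $V$, then $\mu(V)=\int fF\,d\rho$. The value of (EC.4) is thus at most $\|V\|_{\mathcal R}\,t(320\sqrt k)^m$. Both claims follow, since $320e<900$. ∎

**Proof of Theorem 1.** Work on the events of Proposition 1 and of Proposition 2 with $k=\lfloor10^{-5}\ell\rfloor$.

(i) Let $\delta=2\min_{h\in\mathcal W_N}\|V^*-h\|_\infty/(1-\gamma)$. By Lemma 1, some feasible $U$ satisfies $0\le V^*-U\le\delta$. Since $V$ is undominated, $V(s)\ge U(s)$ at some state $s$. Take $t$ and $Q$ from Assumption 1 at that state, and put $\Delta=V^*-V$. By Lemma 1(i),
$$\kappa\,u_Q(\Delta)\le\gamma^tP_*^t\Delta(s)\le\Delta(s)\le\delta .$$
In the case covered by the last sentence of the theorem, optimality gives $\kappa u_Q(\Delta)\le\nu(\Delta)\le\delta$ directly.

In both cases, $u_Q(|U-V|)\le\delta+\delta/\kappa\le2\delta/\kappa$. Applying Proposition 1 to $U-V$ yields
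$$\|\Delta\|_\infty\le\delta+\|U-V\|_\infty\le3(2/r)^{C_1d\ell}\,\delta/\kappa .$$

(ii) Let $c_0=10^{-6}$. Since $900\varrho/\sqrt k\le\ell^{-1/4}$, Proposition 2 gives
$$\min_{h\in\mathcal W_N}\|V^*-h\|_\infty\le\|V^*\|_{\mathcal R}\,N^{-k/4}\le\|V^*\|_{\mathcal R}\,N^{-2c_0\ell}.$$
The constants $c_0$ and $C_1$ do not depend on $C_0$. We may therefore take $C_0$ so large that $6(2/r)^{C_1d\ell}\le\ell^{c_0d\ell}=N^{c_0\ell}$. Part (i) then gives the error bound, and Lemma 1(i) gives the policy bound. ∎

**Proof of Proposition 3.** Let $k=\lceil2\ell\rceil$ and $g(s)=e^{-\varrho^2|s|^2/2}$. Since $(k+1)^d>N+1$, some real polynomial $p$, with $[p]=1$ and degree at most $k$ in each variable, makes $gp$ orthogonal to $\mathcal W$ in $L^2(u)$.

Lemma EC.2 holds with $D=4$ for variables uniform on $[-1,1]$, as one sees by treating $|\zeta|\le2$ and $|\zeta|>2$ separately. Jensen's inequality then gives $u(|p|)\ge4^{-2dk}$. Hence
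$$\min_{h\in\mathcal W}\|gp-h\|_\infty\ge\|gp\|_{L^2(u)}\ge e^{-\varrho^2d/2}\,4^{-2dk}\ge N^{-O(\ell)}.$$

The Hermite polynomials satisfy $\mathbb E[\mathrm{He}_\alpha(\omega/\varrho)e^{\mathrm i\omega\cdot s}]=(\mathrm i\varrho s)^\alpha g(s)$ and $\mathbb E\,\mathrm{He}_\alpha(\omega/\varrho)^2=\alpha!$. With $n=\alpha_1+\dots+\alpha_d$, the function $s^\alpha g(s)$ is therefore represented by
$$f(b,\omega)=2\varrho^{-n}\cos(b+n\pi/2)\,\mathrm{He}_\alpha(\omega/\varrho),$$
whose norm is $\varrho^{-n}\sqrt{2\,\alpha!}\le\sqrt2N^k$. It follows that $\|gp\|_{\mathcal R}\le\sqrt2(k+1)^dN^k\le N^{O(\ell)}$.

Divide $gp$ by this bound to obtain $V^*$. It is the value function of the one-action MDP with next state drawn from $u$ and cost $V^*(s)-\gamma u(V^*)$. ∎

## EC.4. Proofs of Statements in §4

**Proof of Theorem 2.** Let $Y$ be standard normal. Let $\tau<1$ be the largest of the four numbers
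$$\frac12\int_{-1}^1e^{-\varrho^2y^2/2}\,dy\qquad\text{and}\qquad\mathbb E\Big|\frac{\sin\sigma Y}{\sigma Y}\Big|,\quad\sigma\in\{\varrho,\sqrt2\varrho,2\varrho\}.$$
Define $\xi$ by $\tau=e^{-4\xi}$.

*The instance.* For $z\in\mathcal S$, let
$$g_z(s)=e^{-\varrho^2|s-z|^2/2}=\int2\varphi(z;\theta)\varphi(s;\theta)\,\rho(d\theta).$$
Then $\|g_z\|_{\mathcal R}\le\sqrt2$ and $u(g_z)\le\tau^d$. By symmetry in $s$ and $z$, we have $\int\nu(g_z)\,u(dz)\le\tau^d$. Fix $z$ with $\nu(g_z)\le\tau^d$, and write $g=g_z$.

Action 0 costs $g(s)-\gamma u(g)$ and draws the next state from $u$. Action 1 costs $(1-\gamma/2)g(s)$ and moves to $z$. With continuation value $g$, action 0 has value $g(s)$, and action 1 has value at least $g(s)+\gamma/2$. Hence $V^*=g$, action 0 is optimal, and Assumption 1 holds with $r=1$ and $\kappa=\gamma$.

*Part (i).* Let $\bar N=\lfloor e^{\xi d}\rfloor$. Consider the Gram matrix in $L^2(u)$ of the functions $e^{\mathrm i\lambda\cdot s}$, where $\lambda$ ranges over $0,\pm\omega^1,\dots,\pm\omega^{\bar N}$. Its diagonal entries equal one. An off-diagonal entry equals $\prod_n\sin(\lambda_n-\lambda_n')/(\lambda_n-\lambda_n')$, whose expected modulus is at most $\tau^d$.

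By Markov's inequality, the off-diagonal moduli sum to at most $1/2$, except with probability at most $18\bar N^2\tau^d$. This is at most $e^{-\xi d}$ for large $d$. On the complementary event, the least eigenvalue is at least $1/2$. Every $h=\sum_\lambda a_\lambda e^{\mathrm i\lambda\cdot s}$ in $\mathcal W_{\bar N}$ then satisfies
$$\|h\|_\infty^2\le3\bar N\sum_\lambda|a_\lambda|^2\le6\bar N\,u(h^2)\le6\bar N\,\|h\|_\infty\,u(|h|).\tag{EC.5}$$

The constant $-\gamma u(g)/(1-\gamma)$ is feasible and has $\nu$-weighted error at most $\tau^d/(1-\gamma)$. Thus $\Delta=V^*-V$ satisfies $\nu(\Delta)\le\tau^d/(1-\gamma)$ for every solution of (1). The same holds for every self-guided iterate, because it dominates the first one.

Lemma 1(i) gives $\Delta\ge\gamma u(\Delta)$, so $u(\Delta)\le\nu(\Delta)/\gamma$. By (EC.5),
$$\|V\|_\infty\le6\bar N\big(u(\Delta)+u(g)\big)\le\frac{12\bar N\tau^d}{\gamma(1-\gamma)}\le\frac18$$
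for large $d$. In particular, $\Delta(z)\ge7/8$.

With continuation value $V$, action 1 has value at most $1-3\gamma/8$ at $z$. Action 0 has value at least $1-\gamma/8-\gamma\tau^d$ there, which is strictly larger for large $d$. Every greedy policy therefore remains at $z$ forever, at cost
$$\frac{1-\gamma/2}{1-\gamma}=V^*(z)+\frac\gamma{2(1-\gamma)}.$$

*Part (ii).* We follow the argument of Rahimi and Recht (2008). Let
$$h=\frac1N\sum_{j\le N}\psi_j(\omega^j\cdot s),\qquad\psi_j(y)=2\varphi(z;\theta^j)\cos(b^j+y).$$
Each $\psi_j$ is 2-Lipschitz and satisfies $|\psi_j(0)|\le2$. Let $\epsilon_j$ be independent random signs. The contraction inequality (Ledoux and Talagrand 1991, Theorem 4.12) states that applying $L$-Lipschitz maps that vanish at zero to the terms of a Rademacher sum multiplies its expected absolute supremum by at most $2L$. Together with symmetrization, it gives
$$\mathbb E\|g-h\|_\infty\le\frac2N\Big(2\sqrt N+4\,\mathbb E\sup_{s\in\mathcal S}\Big|\sum_j\epsilon_j\omega^j\cdot s\Big|\Big)\le\frac{4+8\varrho d}{\sqrt N}.$$

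Take $N=d^4$. With probability $1-O(1/d)$, we have $\|g-h\|_\infty<(1-\gamma)/4$. The spaces $\mathcal W_N$ are nested, so Lemma 1(ii) gives $\Delta(z)<1/2$ for every solution of $\mathrm{FALP}_N[\delta_z]$ with $N\ge d^4$.

With this solution as continuation value, action 0 has value at most $g(s)$. Action 1 has value at least $g(s)+\gamma(1/2-\Delta(z))>g(s)$. The greedy policy is therefore optimal. ∎

**Proof of Corollary 1.** The bound in Theorem 1(ii) is at most $\sqrt2(\ell^{-c_0\ell}/r)^d/(\gamma(1-\gamma))$. This is at most $1/2$ once $\ell$ exceeds a constant independent of $d$. Conversely, $u\ge r^du_Q$ for every $r$-cube, so the instance of Theorem 2 belongs to the class. It gives $N^*(d)>e^{\xi d}$ for large $d$. ∎

## EC.5. Proofs of Statements in §5

**Proof of Corollary 2.** Let $E$ be the set on which the density of $P_*(\cdot\mid s)$ is at least $1/2$. It has transition probability at least $1/2$. Hence $u(E)\ge1/(2M)$ and $\gamma P_*(\cdot\mid s)\ge\kappa u_E$.

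A polynomial $p$ of degree at most $m$ satisfies $|p|\le2u_E(|p|)$ on at least half of $E$. The Remez inequality on $\mathcal S$ then gives
$$\|p\|_\infty\le2(16dM)^mu_E(|p|)\le(64/r)^mu_E(|p|).$$
Thus Lemma EC.1(b) holds with $E$ in place of $Q$. The proofs of Proposition 1 and Theorem 1 use no other property of cubes. ∎

**Proof of Theorem 3.** Here "large $\ell$" means larger than a constant depending only on $\varrho$, $r$, and $\eta$. Each of the three steps uses one event of probability at least $1-N^{-2}$. Let $\Delta=V^*-V$, which may now take negative values.

*Step (i): the objective value.* Let $k$ be the largest integer with $(320\sqrt k)^k\le\ell$. As $\ell\to\infty$, we have $(k/2)\log k\sim\log\ell$, so $(900\varrho/\sqrt k)^k=\ell^{-1+o(1)}$. For large $\ell$, Proposition 2 gives $h\in\mathcal W_N$ with $|\beta|_1\le AN$ and $\|V^*-h\|_\infty\le AN^{-1+\eta/4}$. Its shift from Lemma 1(ii) satisfies the constraints of (3). Hence
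$$\nu(\Delta)\le\frac{3AN^{-1+\eta/4}}{1-\gamma}.\tag{EC.6}$$

*Step (ii): extrapolation.* Let $k'$ be the largest integer with $(64/r)^{k'}\le\ell^{\eta/4}$, and let $m=dk'$. By (EC.1) and the Cauchy–Schwarz inequality, $V^*$ is within $A(5\varrho/\sqrt{k'})^m$ of its Taylor polynomial of degree $m-1$. On the event of Lemma EC.3(a), $V$ is within $AN(11\varrho\sqrt{\log\ell}/k')^m$ of its own.

Since $k'$ is of order $\log\ell$, both bases of these powers tend to zero. For large $\ell$, their $k'$-th powers are at most $\ell^{-3}$, and each remainder is at most $AN^{-2}$. Lemma EC.1(b) gives, for every $r$-cube $Q$,
$$\|\Delta\|_\infty\le N^{\eta/4}\big(u_Q(|\Delta|)+4AN^{-2}\big).\tag{EC.7}$$

*Step (iii): violated constraints.* The set $Z=\{\gamma P_*\Delta-\Delta>0\}$ contains no sampled state. Given the bases, such sets form a class of VC dimension at most $N+2$ as $V$ ranges over $\mathcal W_N$. Let $\varepsilon=1/(8HN^{\eta/4})$. For large $\ell$, the sample size $K$ meets the requirement of the $\varepsilon$-net theorem with $\delta=N^{-2}$. On the resulting event, $u(Z)\le\varepsilon$ for every $V$ satisfying the constraints of (3).

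Define $w=(\gamma P_*\Delta-\Delta)_+$ and $G=\sum_{t\ge0}\gamma^tP_*^tw$. Then $u(w)\le2\varepsilon\|\Delta\|_\infty$. Moreover, $\Delta+G\ge\gamma P_*(\Delta+G)$, and so $\Delta+G\ge0$. Apply Assumption 1 at a state where $\Delta+G$ is at most its $\nu$-average. This gives an $r$-cube $Q$ with
$$\kappa\,u_Q(\Delta+G)\le\nu(\Delta)+\nu(G).$$

For every $t\ge0$, the measure $\nu P_*^t$ has density at most $M$. Assumption 1 implies $\kappa u_Q\le Mu$, so $u_QP_*^t$ has density at most $M/\kappa$. Therefore $\nu(G)/\kappa$ and $u_Q(G)$ are both at most $Hu(w)$, and
$$u_Q(|\Delta|)\le u_Q(\Delta+G)+u_Q(G)\le\frac{\nu(\Delta)}\kappa+4H\varepsilon\|\Delta\|_\infty .$$

Substitute this into (EC.7), where the last term contributes $\|\Delta\|_\infty/2$. Using (EC.6),
$$\|\Delta\|_\infty\le2N^{\eta/4}\Big(\frac{3AN^{-1+\eta/4}}{\kappa(1-\gamma)}+4AN^{-2}\Big)\le\frac{14AN^{-1+\eta/2}}{\kappa(1-\gamma)}.$$
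The theorem follows because $N^{\eta/2}\ge14$ for large $\ell$. ∎
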